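# DAMPED INERTIAL DYNAMICS GOVERNED BY REGULARIZED ACCRETIVE OPERATORS: CRITICAL DAMPING AND WEAK CONVERGENCE IN UNIFORMLY CONVEX SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $m$-accretive operator with a zero in a uniformly convex Banach space. We consider the equation $\ddot x+\gamma(t)\dot x+A_{\lambda(t)}(x)=0$, where $A_\lambda$ is the Yosida regularization. Assume that $\Gamma(t)=\int_t^{+\infty}\exp(-\int_t^s\gamma)\,ds$ is finite, that $\inf\lambda>0$, and that $\int^{+\infty}\Gamma/\lambda=+\infty$. We prove that if $\lambda\ge4\Gamma^2$, then every trajectory converges weakly to a zero of $A$. Neither smoothness of the norm nor Opial's property is required, and $4$ is the least constant valid in all uniformly convex spaces. The critical constant of a given space depends on its geometry. For $L^p(0,1)$, $1<p<+\infty$, it is less than $4$, it tends to the Hilbert value $1$ as $p\to2$, and its distance to $4$ has exact order $(\ln p)^{-2}$ as $p\to+\infty$. Weak convergence comes from a substitute for Opial's lemma that needs only uniform convexity. This substitute also removes the Fréchet differentiability of the norm from Reich's theorem on Mann iterations and from the nonlinear ergodic theorem of Bruck and Reich.

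**Key words:** accretive operators; critical damping; damped inertial dynamics; nonlinear ergodic theorem; uniformly convex spaces; Yosida regularization.

**AMS subject classification.** 34G20, 37N40, 46B20, 47H06, 47H09, 47H25.

## 1. INTRODUCTION

Let $X$ be a real uniformly convex Banach space, with modulus of convexity $\delta$. Let $A:X\to2^X$ be $m$-accretive, which means that the resolvents $J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, are nonexpansive maps defined on all of $X$. We write $A_\lambda=(I-J_\lambda)/\lambda$ and $\operatorname{zer}A=A^{-1}(0)$. Our subject is the Regularized Inertial Accretive System

$$
\text{(RIAS)}_{\gamma,\lambda}\qquad \ddot x(t)+\gamma(t)\dot x(t)+A_{\lambda(t)}(x(t))=0,\qquad t\ge t_0,
$$

where $\gamma\ge0$ and $\lambda>0$ are continuous functions. We ask which tunings of $\gamma$ and $\lambda$ drive all trajectories to zeros of $A$, and how the answer depends on $X$.

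### 1.1. Background of the dynamics

*1.1.1. The tuning of the parameters.* In a Hilbert space, $m$-accretive means maximally monotone. For constant parameters, Attouch and Maingé [5] obtained weak convergence when $\lambda\gamma^2>1$. Attouch and Peypouquet [6] treated $\gamma(t)=\alpha/t$ with $\lambda(t)=\beta t^2$. For this choice, Attouch and László [4] obtained the condition $\beta(\alpha-1)^2>1$.

General parameters were studied by Attouch and Cabot [3], whose paper is our starting point. As in [2], they measure the damping by the function $\Gamma$ below. We use their conditions

$$
(H_0)\qquad \Gamma(t):=\int_t^{+\infty}e^{-\int_t^s\gamma(r)\,dr}\,ds<+\infty,
$$

$$
(H_\infty)\qquad \inf_{t\ge t_0}\lambda(t)>0\quad\text{and}\quad\int_{t_0}^{+\infty}\frac{\Gamma(t)}{\lambda(t)}\,dt=+\infty .
$$

**Theorem** (Attouch and Cabot [3, Theorem 2.3]). *Let $X$ be a Hilbert space and $\operatorname{zer}A\ne\emptyset$. Let $\gamma,\lambda$ be differentiable and satisfy $(H_0)$ and $(H_\infty)$. Suppose that, for some $\varepsilon\in\,]0,1[$ and large $t$,*

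$$
(1-\varepsilon)\lambda\gamma\ge\Big(1+\Big|\frac{d}{dt}(\lambda\gamma)\Big|\Big)\Gamma,\qquad |\dot\lambda(t)|+\int_{t_0}^t\frac{\lambda(t)}{\lambda(s)}e^{-\int_s^t\gamma}\,ds=\mathcal O(\Gamma(t)).
$$

*Then every trajectory converges weakly to a zero of $A$.*

We replace the two displayed requirements by one inequality, which involves no derivative:

$$
(T_\kappa)\qquad \lambda(t)\ge\kappa\,\Gamma(t)^2\quad\text{for $t$ large enough.}
$$

For constant parameters it reads $\lambda\gamma^2\ge\kappa$. Call $\kappa>0$ *admissible for $X$* if $(H_0)$, $(H_\infty)$ and $(T_\kappa)$ imply that every trajectory converges weakly to a zero, for every $m$-accretive operator on $X$ that has a zero. The *critical damping constant* $\kappa(X)$ is the infimum of the admissible numbers.

*1.1.2. Weak convergence outside Hilbert spaces.* The Hilbert space proofs use the scalar product twice: in the Lyapunov analysis, and in Opial's lemma [23], which rules out two distinct weak cluster points. The second use is an obstacle even for first-order methods.

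In 1979, Reich [24] proved the weak convergence of Mann iterations in uniformly convex spaces whose norm is Fréchet differentiable. Under the same hypotheses, Bruck [10] and Reich [24] extended the nonlinear ergodic theorem of Baillon [7]; see [8] for semigroups in Hilbert spaces. Differentiability can be replaced by Opial's property [16, 23], or weakened to the Kadec–Klee property of $X^*$ [12, 17]. To our knowledge, it was not known whether uniform convexity alone is enough.

Simple spaces escape these results. The norm $\|\cdot\|_2+\|\cdot\|_1$ on $L^2(0,1)$ is uniformly convex and has none of the three additional properties.

### 1.2. Main results and organization of the paper

There are three parts. In the first and the last, we assume $(H_0)$, $(H_\infty)$ and $\operatorname{zer}A\neq\emptyset$.

Part A contains a substitute for Opial's lemma (Theorem 2.3). We deduce that **$4$ is admissible for every uniformly convex space** (Theorem 2.5). We also obtain Reich's theorem without differentiability of the norm (Corollary 3.2).

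Part B proves the **weak ergodic theorem in every uniformly convex space**, for nonexpansive maps and semigroups that have a fixed point (Theorem 4.1).

Part C concerns $L^p=L^p(0,1)$, $1<p<+\infty$. Theorem 6.2 states that $1\le\kappa(L^p)<4$, that $\kappa(L^p)\to\kappa(L^2)=1$ as $p\to2$, and that

$$
\frac1{(\ln p)^2}\le4-\kappa(L^p)\le\frac{2000}{(\ln p)^2}\qquad\text{for $p$ large enough.}
$$

Thus the constant $4$ of Part A cannot be lowered. Facts about resolvents and two scalar inequalities are gathered in the appendices.

## PART A: DYNAMICS IN A GENERAL UNIFORMLY CONVEX SPACE

## 2. CONVERGENCE RESULTS

### 2.1. Existence and change of time

We first reduce the system to one with constant damping. The substitution, and the role that the number $4$ plays in it, come from the non-oscillation theory of linear equations; see Hille [15].

**Proposition 2.1.** *For all Cauchy data, $\text{(RIAS)}_{\gamma,\lambda}$ has a unique global solution of class $\mathcal C^2$. Under $(H_0)$, the map $\sigma(t)=\int_{t_0}^t\frac{ds}{2\Gamma(s)}$ is a bijection from $[t_0,+\infty[$ onto $\mathbb R_+$. With primes denoting derivatives in $\sigma$, the system becomes*

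$$
x''+2x'+\theta\,u=0,\qquad\text{where}\quad u=x-J_\lambda x,\quad\theta=\frac{4\Gamma^2}{\lambda}.\tag{1}
$$

*Moreover, $x'=2\Gamma\dot x$ and $\int_0^{+\infty}\theta\,d\sigma=2\int_{t_0}^{+\infty}\Gamma/\lambda\,dt$.*

*Proof.* The map $A_\lambda$ is $2/\lambda$-Lipschitz, and it depends continuously on $\lambda$ by Lemma A.1 (ii). The Cauchy–Lipschitz theorem therefore applies.

The function $G(t)=\int_t^{+\infty}e^{-\int_{t_0}^s\gamma}ds$ tends to $0$, and $1/\Gamma=-\dot G/G$. Hence $\sigma(t)\to+\infty$. Finally $\dot\Gamma=\gamma\Gamma-1$, so that $x''=4\Gamma^2(\ddot x+\gamma\dot x)-2x'$. $\square$

### 2.2. A substitute for Opial's lemma

We rely on the following classical inequality.

**Lemma 2.2** (Bruck [11, Theorem 2.1]). *Let $C$ be a bounded closed convex subset of a uniformly convex space $X$. There is a continuous increasing function $\Omega:\mathbb R_+\to\mathbb R_+$, with $\Omega(0)=0$, such that*

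$$
\Big\|U\Big(\sum_l c_la_l\Big)-\sum_l c_lUa_l\Big\|\le\Omega\Big(\max_{l,l'}\big(\|a_l-a_{l'}\|-\|Ua_l-Ua_{l'}\|\big)\Big)\tag{2}
$$

*for every nonexpansive $U:C\to X$ and every finite convex combination $\sum_l c_la_l$ of points of $C$.*

Set $F_\varepsilon(U)=\{a\in C:\|Ua-a\|\le\varepsilon\}$. Inequality (2) gives

$$
\overline{\operatorname{co}}\,F_\varepsilon(U)\subset F_{\varepsilon+\Omega(2\varepsilon)}(U).\tag{3}
$$

Let $\mathbb T$ be $\mathbb N$ or $\mathbb R_+$, and let $U(t,s):C\to X$, for $s\le t$ in $\mathbb T$, be nonexpansive maps. No composition law is assumed. Adapting a notion of Miyadera and Kobayasi [21], we call $x:\mathbb T\to C$ an *almost-orbit* if

$$
e(s):=\sup_{t\ge s}\|x(t)-U(t,s)x(s)\|\longrightarrow0\qquad\text{as }s\to+\infty .
$$

We also put $K(x)=\bigcap_{s}\overline{\operatorname{co}}\,\{x(t):t\ge s\}$.

**Theorem 2.3.** *Let $C$ be a bounded closed convex subset of a uniformly convex space $X$, and let $U(t,s):C\to X$ be nonexpansive maps.*

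*(i) Let $(x_m)_{m\ge1}$ be almost-orbits such that, for all $s\le t$,*

$$
\lim_{m\to+\infty}\ \limsup_{r\to+\infty}\ \|U(t,s)x_m(r)-x_m(r)\|=0.\tag{4}
$$

*Then $K=\bigcap_mK(x_m)$ contains at most one point, and such a point is fixed by every $U(t,s)$.*

*(ii) Let $x$ be an almost-orbit such that $\|U(t,s)x(r)-x(r)\|\to0$ as $r\to+\infty$, for all $s\le t$. Then $x$ converges weakly to a common fixed point of the maps $U(t,s)$.*

Reich and Bruck compare the orbit with fixed points. In Step 2 below we apply their argument to families of approximate fixed points, in the spirit of Maurey's ultrapower method [20]. This allows the distant future of the orbit to serve as the object of comparison. Step 4 is Kakutani's argument [18] for the Banach–Saks property. The new ingredient is the substitution in Step 3.

*Proof.* Assertion (ii) follows from (i) with $x_m=x$, because $C$ is weakly compact and $K(x)$ contains every weak cluster point of $x$. We prove (i).

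The product of ultrafilters $\mathcal U_1$ and $\mathcal U_2$ is the ultrafilter that computes the iterated limit $\lim_{i_1,\mathcal U_1}\lim_{i_2,\mathcal U_2}$. An *anchor* is a family $(v_i)_{i\in I}$ in $C$, together with an ultrafilter on $I$, such that

$$
\lim_i\|U(t,s)v_i-v_i\|=0\qquad\text{for all }s\le t .
$$

A common fixed point is a constant anchor. By (3), a finite convex combination of anchors is an anchor for the product ultrafilter.

*Step 1. Two fixed points.* Choose ultrafilters on $\mathbb N^*$ and on $\mathbb T$ that tend to $+\infty$, and let $\mathcal U$ be their product. For $i=(m,r)$, set $a_i=x_m(r)$. By (4), $(a_i)$ is an anchor. Let $\bar a\in C$ be its weak limit along $\mathcal U$, and let $q\in K$.

For each $U=U(t,s)$ and each $\varepsilon>0$, both $\bar a$ and $q$ belong to $\overline{\operatorname{co}}\,F_\varepsilon(U)$, again by (4). By (3), they are common fixed points. It remains to show that $q=\bar a$.

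*Step 2. Comparison with an anchor.* Let $(v_i)$ be any anchor and let $c\in[0,1]$. Define the convex Lipschitz function

$$
\varphi(y)=\lim_i\|cy+(1-c)v_i-\bar a\|,\qquad y\in C .
$$

We claim that

$$
\lim_{i,\,\mathcal U}\varphi(a_i)\ge\varphi(q).\tag{5}
$$

Let $x$ be an almost-orbit, and set $d(t)=\lim_i\|x(t)-v_i\|$. Fix $s\le t$ and write $U=U(t,s)$. Since $(v_i)$ is an anchor,

$$
d(t)-e(s)\le\lim_i\|Ux(s)-Uv_i\|\le d(s).\tag{6}
$$

Letting $t\to+\infty$ and then $s\to+\infty$, we see that $d$ has a limit at $+\infty$. Using (2), (6) and $U\bar a=\bar a$, we get

$$
\begin{aligned}
\varphi(x(t))&\le e(s)+\lim_i\|cUx(s)+(1-c)Uv_i-\bar a\|\\
&\le e(s)+\Omega\big(d(s)-d(t)+e(s)\big)+\lim_i\|U(cx(s)+(1-c)v_i)-U\bar a\|\\
&\le e(s)+\Omega\big(d(s)-d(t)+e(s)\big)+\varphi(x(s)).
\end{aligned}
$$

The same double passage to the limit shows that $\varphi(x(t))$ converges. By convexity and continuity, $\varphi$ does not exceed this limit on $K(x)$.

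In particular, $\lim_{r\to+\infty}\varphi(x_m(r))\ge\varphi(q)$ for every $m$. This proves (5).

*Step 3. Substitution.* Fix an integer $k\ge2$. For $0\le j\le k$, define

$$
N_j=\lim_{i_{j+1},\,\mathcal U}\cdots\lim_{i_k,\,\mathcal U}\Big\|\frac{jq+a_{i_{j+1}}+\dots+a_{i_k}}{k}-\bar a\Big\| .
$$

Let $j<k$. The family

$$
v=\frac{jq+a_{i_{j+2}}+\dots+a_{i_k}}{k-1},
$$

indexed by $(i_{j+2},\dots,i_k)$, is a convex combination of anchors, hence an anchor. Let $\varphi$ be the function associated with $v$ and $c=1/k$. Then $N_j=\lim_{i,\mathcal U}\varphi(a_i)$ and $N_{j+1}=\varphi(q)$. By (5), $N_{j+1}\le N_j$. Therefore

$$
\|q-\bar a\|=N_k\le N_0 .\tag{7}
$$

*Step 4. Averaging.* Let $R_n$ denote the value of $N_0$ for $k=2^n$. For $\iota=(i_1,\dots,i_{2^n})$, set $b_\iota=2^{-n}\sum_la_{i_l}-\bar a$. Along the product ultrafilter, $b_\iota\rightharpoonup0$ and $\|b_\iota\|\to R_n$.

The norm is weakly lower semicontinuous, so $\lim_\iota\lim_{\iota'}\|b_\iota-b_{\iota'}\|\ge R_n$. Uniform convexity now gives

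$$
R_{n+1}=\lim_\iota\lim_{\iota'}\Big\|\frac{b_\iota+b_{\iota'}}2\Big\|\le\big(1-\delta(1/2)\big)R_n .
$$

Thus $R_n\to0$, and (7) yields $q=\bar a$. $\square$

### 2.3. Weak convergence of the trajectories

To a solution $x$ of (1) we associate $z=x+\frac12x'$. It satisfies

$$
z'=-\tfrac12\theta u,\qquad x'=2(z-x).\tag{8}
$$

For two solutions $x_1,x_2$, the symbol $\Delta$ denotes the difference of the corresponding quantities. For example, $\Delta J=J_\lambda x_1-J_\lambda x_2$, so that $\Delta x=\Delta J+\Delta u$.

The next criterion will be used here and again in Part C.

**Proposition 2.4.** *Let $X$ be uniformly convex and $\operatorname{zer}A\ne\emptyset$. Assume $(H_0)$ and $(H_\infty)$, and that $\theta$ is bounded. Suppose that (1) has the following two properties.*

*$(S_1)$ There is a constant $L$ such that, for any two solutions and all $s\le\sigma$,*

$$
\|\Delta z(\sigma)\|\le\|\Delta x(s)\|+L\|\Delta x'(s)\| .
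$$

*$(S_2)$ For every bounded solution and every $\varepsilon>0$, one has $\int_{\{\|u\|\ge\varepsilon\}}\theta\,d\sigma<+\infty$.*

*Then every solution satisfies $x'\to0$ and converges weakly to a zero of $A$.*

*Proof.* The zeros of $A$ are constant solutions, so $(S_1)$ shows that $z$ is bounded. By (8), $x$ is bounded, and hence so is $u$.

By $(S_2)$, for each $\varepsilon>0$ the function $\theta\|u\|$ is at most $\varepsilon\sup\theta$ plus an integrable function. Since

$$
x'(\sigma)=e^{-2\sigma}x'(0)-\int_0^\sigma e^{-2(\sigma-s)}\theta(s)u(s)\,ds,
$$

we obtain $x'\to0$.

Let $\mu=\inf\lambda>0$ and $r=\|z-J_\mu z\|$. Lemma A.1 (ii) gives $r\le2\|u\|+\|x'\|$. At large times, $r\ge3\varepsilon$ therefore implies $\|u\|\ge\varepsilon$.

Regard $r$ as a function of $\Theta=\int_0^\sigma\theta$, which runs over $\mathbb R_+$ by $(H_\infty)$. This function is Lipschitz by (8), and each set $\{r\ge3\varepsilon\}$ has finite measure by $(S_2)$. Hence $r\to0$. Since $z-x\to0$, it follows that

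$$
\|x(\sigma)-J_\mu x(\sigma)\|\to0 .\tag{9}
$$

For $a\in X$, let $x_a$ be the solution with $x_a(s)=a$ and $x_a'(s)=0$. Define $U(\sigma,s)a=z_a(\sigma)$. By $(S_1)$, these maps are nonexpansive, and

$$
\|x(\sigma)-U(\sigma,s)x(s)\|\le\tfrac12\|x'(\sigma)\|+L\|x'(s)\| .
$$

So $x$ is an almost-orbit. By Lemma A.1 (ii),

$$
\|x_a''+2x_a'\|\le\theta\Big(2\|x_a-a\|+\frac\lambda\mu\|a-J_\mu a\|\Big).
$$

Gronwall's lemma then gives $\|U(\sigma,s)a-a\|\le M_{\sigma,s}\|a-J_\mu a\|$, with $M_{\sigma,s}$ independent of $a$.

In view of (9), Theorem 2.3 (ii) applies on any closed ball containing the trajectory. Thus $x$ converges weakly. By (3) and (9), its limit is a fixed point of $J_\mu$, that is, a zero of $A$. $\square$

We come to the main result of Part A.

**Theorem 2.5.** *Let $X$ be a uniformly convex Banach space, and let $A$ be $m$-accretive with $\operatorname{zer}A\ne\emptyset$. Let $\gamma\ge0$ and $\lambda>0$ be continuous functions satisfying $(H_0)$, $(H_\infty)$ and*

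$$
\lambda(t)\ge4\,\Gamma(t)^2\qquad\text{for $t$ large enough.}
$$

*Then, for every solution of $\text{(RIAS)}_{\gamma,\lambda}$, as $t\to+\infty$:*

*(i) $\Gamma(t)\|\dot x(t)\|\to0$;*

*(ii) $x(t)$ converges weakly to a zero of $A$.*

*Proof.* After increasing $t_0$, we have $\theta\le1$. Put $w=x+x'$. Equation (1) becomes

$$
x'=w-x,\qquad w'=(1-\theta)x+\theta J_\lambda x-w .
$$

A relation $f'=g-f$ implies $\|f\|'\le\|g\|-\|f\|$ almost everywhere. For two solutions, the locally Lipschitz function $E=\|\Delta x\|+\|\Delta w\|$ therefore satisfies

$$
E'\le-\theta\,\big(\|\Delta x\|-\|\Delta J\|\big)\le0\qquad\text{a.e.}\tag{10}
$$

Since $z=(x+w)/2$, we get

$$
\|\Delta z(\sigma)\|\le\tfrac12E(s)\le\|\Delta x(s)\|+\tfrac12\|\Delta x'(s)\|,
$$

which is $(S_1)$.

Now take a zero of $A$ as the second solution, so that $\Delta u=u$. By Lemmas A.1 (i) and A.2, the quantity $\|\Delta x\|-\|\Delta J\|$ has a positive lower bound on $\{\|u\|\ge\varepsilon\}$. Integrating (10) gives $(S_2)$. We conclude by Proposition 2.4. $\square$

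## 3. PARTICULAR PARAMETERS AND FIRST-ORDER ALGORITHMS

**Corollary 3.1.** *Let $X$ be uniformly convex, and let $A$ be $m$-accretive with $\operatorname{zer}A\ne\emptyset$. Every trajectory converges weakly to a zero of $A$ in each of the following cases.*

*(i) The parameters are constant and $\lambda\gamma^2\ge4$. In this case $\dot x(t)\to0$.*

*(ii) $\gamma(t)=\alpha/t$ and $\lambda(t)=\beta t^2$ for $t\ge t_0>0$, with $\alpha>1$ and $\beta(\alpha-1)^2\ge4$. In this case $\|\dot x(t)\|=o(1/t)$.*

*Proof.* Apply Theorem 2.5, with $\Gamma=1/\gamma$ in the first case and $\Gamma(t)=t/(\alpha-1)$ in the second. $\square$

Theorem 2.3 also applies to the basic discrete methods.

**Corollary 3.2.** *Let $X$ be a uniformly convex Banach space.*

*(i) Let $D\subset X$ be closed and convex, and let $T:D\to D$ be nonexpansive with a fixed point. If $c_n\in[0,1]$ and $\sum c_n(1-c_n)=+\infty$, then every sequence $x_{n+1}=(1-c_n)x_n+c_nTx_n$ in $D$ converges weakly to a fixed point of $T$.*

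*(ii) Let $A$ be $m$-accretive with $\operatorname{zer}A\ne\emptyset$, and let $\inf\lambda_n>0$. Then every sequence $x_{n+1}=J_{\lambda_n}x_n$ converges weakly to a zero of $A$.*

*Proof.* Write $x_{n+1}=T_nx_n$ and $U(n,m)=T_{n-1}\cdots T_m$. The sequence is a bounded orbit of these maps, and

$$
\|U(n,m)a-a\|\le\sum_{l=m}^{n-1}\|T_la-a\| .
$$

In case (i), Groetsch [14] proved, under exactly these hypotheses, that $\|x_n-Tx_n\|\to0$.

In case (ii), the distance from $x_n$ to a given zero is nonincreasing. Lemmas A.1 (i) and A.2 then give $\|x_n-J_{\lambda_n}x_n\|\to0$. By Lemma A.1 (ii), $\|x_n-J_\mu x_n\|\to0$ for every $\mu>0$.

In both cases, Theorem 2.3 (ii) gives weak convergence, and (3) identifies the limit. $\square$

**Remark 3.3.** The existence of fixed points of nonexpansive self-maps of bounded closed convex sets has recently been announced for all reflexive spaces [22]. Theorem 2.3 does not extend that far.

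Genel and Lindenstrauss [13] constructed an averaged self-map $S$ of a bounded closed convex subset of $\ell^2$, with an orbit $(y_n)$ that does not converge in norm. This orbit has no strong cluster point, so it contains a separated subsequence $(y_{n_k})$. Let $Y=\{y_{n_{2k}}:k\ge0\}$. The map $(a,y)\mapsto(\operatorname{dist}(y,Y),Sy)$ is nonexpansive in $\mathbb R\oplus_\infty\ell^2$. The orbit of $(0,y_0)$ is bounded and its increments tend to $0$, but its first coordinate does not converge.

## PART B: ERGODIC CONVERGENCE

Without damping or regularization, the orbits of a contraction semigroup may rotate forever, and only their averages can be expected to converge. Theorem 2.3 (i) covers this situation.

## 4. WEAK ERGODIC CONVERGENCE OF CONTRACTION SEMIGROUPS

Endow $\mathbb T=\mathbb R_+$ with Lebesgue measure and $\mathbb T=\mathbb N$ with counting measure. Let $(\Lambda_n)$ be probability densities on $\mathbb T$, extended by zero to negative times. We assume that

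$$
\lim_{n\to+\infty}\int|\Lambda_n(s-h)-\Lambda_n(s)|\,ds=0\qquad\text{for every }h\in\mathbb T.\tag{11}
$$

Uniform densities on intervals whose lengths tend to $+\infty$ satisfy (11), wherever the intervals are located.

**Theorem 4.1.** *Let $D$ be a closed convex subset of a uniformly convex Banach space. Let $(S(t))_{t\in\mathbb T}$ be a semigroup of nonexpansive self-maps of $D$, with continuous orbits and a common fixed point. For each $x_0\in D$ there is a common fixed point $x_\infty$ such that, whenever $(\Lambda_n)$ satisfies (11),*

$$
\widehat x_n:=\int\Lambda_n(s)\,S(s)x_0\,ds\rightharpoonup x_\infty\qquad\text{weakly as }n\to+\infty .
$$

*In particular, if $T:D\to D$ is nonexpansive and has a fixed point, then $\frac1n\sum_{l=0}^{n-1}T^{k+l}x_0$ converges weakly to a fixed point of $T$, uniformly in $k$.*

*Proof.* Set $x(t)=S(t)x_0$ and $R=\sup_t\|x(t)\|<+\infty$. Let $C$ be the closed convex hull of the orbit, and put $U(t,s)=S(t-s)$. For each integer $m\ge1$, define

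$$
x_m(s)=\frac1m\int_{[0,m[}x(s+r)\,dr .
$$

For $0\le b\le m$, the function $d_b(s)=\|x(s+b)-x(s)\|$ is nonincreasing in $s$. It is equicontinuous in $b$, because $|d_b(s)-d_{b'}(s)|\le\|x(b)-x(b')\|$. Hence

$$
\eta_m(s):=\sup_{0\le b\le m}\big(d_b(s)-d_b(+\infty)\big)\to0\qquad\text{as }s\to+\infty .
$$

Inequality (2), applied to Riemann sums when $\mathbb T=\mathbb R_+$, gives

$$
\|S(h)x_m(s)-x_m(s+h)\|\le\Omega(\eta_m(s))\qquad\text{for all }h\in\mathbb T .
$$

So each $x_m$ is an almost-orbit. Since $\|x_m(s+h)-x_m(s)\|\le2Rh/m$, condition (4) holds as well. By Theorem 2.3 (i), the set $K=\bigcap_mK(x_m)$ contains at most one point, which is then a common fixed point.

Fix $m$ and $h$. The vector $\int\Lambda_n(s)x_m(s+h)\,ds$ belongs to $\overline{\operatorname{co}}\,\{x_m(t):t\ge h\}$. Its distance to $\widehat x_n$ is at most

$$
\frac Rm\int_{[0,m[}\int|\Lambda_n(s-h-r)-\Lambda_n(s)|\,ds\,dr,
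$$

which tends to $0$ by (11) and dominated convergence. Every weak cluster point of the bounded sequence $(\widehat x_n)$ thus lies in $K$. The set $K$ does not depend on $(\Lambda_n)$, so the theorem follows. $\square$

## PART C: THE CASE OF $L^p$ SPACES

We now look below the constant $4$, where the linear part of the system oscillates. For $\nu>0$, set

$$
\vartheta=1+\nu^2,\qquad k(\tau)=\vartheta\,e^{-\tau}\,\frac{\sin\nu\tau}{\nu}\quad(\tau\ge0).\tag{12}
$$

The Laplace transform of $k$ is $\vartheta/(s^2+2s+\vartheta)$. In particular, $\int k=1$ and $\int\tau k(\tau)\,d\tau=2/\vartheta$. For a bounded piecewise continuous function $y$, the convolution $k*y$ is the only solution of $\xi''+2\xi'+\vartheta\xi=\vartheta y$ that is bounded on $\mathbb R$.

The negative part $k_-$ of $k$ is exponentially small in $1/\nu$. In $L^p$, it becomes decisive when its size is a negative power of $p$. This is the origin of the logarithm in Theorem 6.2.

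## 5. WEAK CONVERGENCE IN THE UNDERDAMPED REGIME

In this section $X=L^p$, $1<p<+\infty$, over an arbitrary measure space. We set $\psi(a)=\|a\|^p/p$, and we write $j(a)=|a|^{p-1}\operatorname{sgn}a$ for its gradient.

Let $m_p>0$ and $\rho_p\ge1$ be the constants of Lemma B.1. Let $\nu_p$ be the unique solution in $]0,\sqrt3\,]$ of

$$
3200\,(\rho_p-1)\,e^{-\pi/(2\nu)}=3-\nu^2,\tag{13}
$$

and put $\kappa_p=4/(1+\nu_p^2)$. Then $1\le\kappa_p<4$. We use (12) with $\nu=\nu_p$.

### 5.1. An integral estimate

The following lemma takes the place of a Lyapunov function. The passage to $|y|^{p/2}$ in its proof is modelled on the Stroock–Varopoulos inequality [25].

**Lemma 5.1.** *Let $\xi:\mathbb R\to L^p$ be of class $\mathcal C^1$, piecewise $\mathcal C^2$, and equal to a constant $\xi_-$ near $-\infty$. Suppose that $v=-(\xi''+2\xi')/\vartheta$ has compact support. Put $y=\xi-v$ and $\xi_+=\lim_{t\to+\infty}\xi(t)$. Then*

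$$
\psi(\xi_+)+\frac\vartheta2\int_{\mathbb R}\langle j(y),v\rangle\,dt\le\psi(\xi_-).
$$

*Proof.* We have $\xi=k*y$, so $v=k*y-y$. The function $y$ tends exponentially fast to $\xi_+$. Hence $\int\|y(t-\tau)-y(t)\|\,dt=\mathcal O(1+\tau)$, which justifies the uses of Fubini's theorem below. Set

$$
D(\tau)=\int_{\mathbb R}\Big[\psi(y(t-\tau))-\psi(y(t))-\langle j(y(t)),\,y(t-\tau)-y(t)\rangle\Big]dt .
$$

The first two terms in the bracket integrate to $\tau(\psi(\xi_-)-\psi(\xi_+))$. Therefore

$$
\int_{\mathbb R}\langle j(y),v\rangle\,dt=\frac2\vartheta\big(\psi(\xi_-)-\psi(\xi_+)\big)-\int_0^{+\infty}k(\tau)D(\tau)\,d\tau .
$$

We must show that the last integral is nonnegative.

Let $g=|y|^{p/2}\operatorname{sgn}y$ and $Q(\tau)=\int\|g(t-\tau)-g(t)\|_{L^2}^2\,dt$. Lemma B.1 gives $m_pQ\le D\le\rho_pm_pQ$, so that

$$
\int kD\ge m_p\int\big(k-(\rho_p-1)k_-\big)Q .
$$

The same lemma shows that $g$ differs from a step function with one jump by an element of $L^2(\mathbb R;L^2)$. The Fourier transform of $g(\cdot-\tau)-g$ thus has the form $(e^{-i\omega\tau}-1)G(\omega)$, with $G$ independent of $\tau$. By Plancherel's theorem, $Q$ is a superposition, with nonnegative weights, of the functions $1-\cos\omega\tau$.

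By Lemma B.2 and (13), each of these functions has a nonnegative integral against $k-(\rho_p-1)k_-$. $\square$

### 5.2. Convergence of the trajectories

**Theorem 5.2.** *Let $1<p<+\infty$, and let $A$ be $m$-accretive on $L^p$ with $\operatorname{zer}A\ne\emptyset$. Assume $(H_0)$, $(H_\infty)$, and $(T_\kappa)$ for some $\kappa>\kappa_p$. Then every solution of $\text{(RIAS)}_{\gamma,\lambda}$ converges weakly to a zero of $A$, and $\Gamma(t)\|\dot x(t)\|\to0$.*

*Proof.* We verify the hypotheses of Proposition 2.4. After increasing $t_0$, the function $c=\theta/\vartheta$ satisfies $0<c\le1-\eta$, where $\eta=1-\kappa_p/\kappa>0$.

Take two solutions of (1) and two times $s\le\sigma$. Put $a=\|\Delta x(s)\|$ and $b=\|\Delta x'(s)\|$. Define $\xi$ as follows.

- On $]-\infty,s-1]$, let $\xi=\Delta x(s)$.
- For $-1\le r\le0$, let $\xi(s+r)=\Delta x(s)+r(1+r)^2\Delta x'(s)$.
- On $[s,\sigma]$, let $\xi=\Delta x$.
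- After $\sigma$, continue $\xi$ as a $\mathcal C^1$ function by solving $\xi''+2\xi'=0$.

Lemma 5.1 applies, with $\xi_-=\Delta x(s)$ and $\xi_+=\Delta z(\sigma)$. On $[s-1,s]$, the quantity $|\langle j(y),v\rangle|$ is at most a constant times $b(a+b)^{p-1}$.

On $[s,\sigma]$, we have $v=c\,\Delta u$ and $y=\Delta J+(1-c)\Delta u$. By Lemma A.1 (i), the function $h(r)=\psi(\Delta J+r\Delta u)$ is convex and nondecreasing on $\mathbb R_+$. Hence

$$
\langle j(y),v\rangle=c\,h'(1-c)\ge c\,h'(\eta)\ge c\,\big(h(\eta)-h(0)\big)\ge0 .
$$

Consequently, for a constant $M$ depending only on $p$,

$$
\begin{aligned}
\|\Delta z(\sigma)\|^p+\frac12\int_s^\sigma\theta\,\big(\|\Delta J+\eta\Delta u\|^p-\|\Delta J\|^p\big)
&\le a^p+Mb(a+b)^{p-1}\\
&\le\big(a+(1+M)b\big)^p .
\end{aligned}\tag{14}
$$

This gives $(S_1)$. Now take a zero of $A$ as the second solution. By Lemma A.2, the factor multiplying $\theta$ in (14) has a positive lower bound on $\{\|u\|\ge\varepsilon\}$. This gives $(S_2)$. $\square$

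## 6. PERIODIC TRAJECTORIES AND THE CRITICAL CONSTANT

We now show that the small negative part of $k$ is enough to sustain an oscillation. The construction uses Lipschitz functions as coordinates, and then the extension property of the maximum norm. Bravo and Cominetti [9] used these two devices to prove lower bounds for Mann iterations.

**Proposition 6.1.** *Let $p$ be large enough, and put $\nu=5\pi/\ln p$, $\gamma=2$ and $\lambda=(1+\nu^2)^{-2}$. There exist an integer $n$ and a Lipschitz $m$-accretive operator on $\ell^p_n$, having a zero, for which $\text{(RIAS)}_{\gamma,\lambda}$ has a nonconstant periodic solution. The same holds on $L^p(0,1)$.*

*Proof.* We use (12) with this value of $\nu$, and we set

$$
\ell=\frac\pi\nu,\qquad\epsilon=e^{-\ell}=p^{-1/5},\qquad\omega=\epsilon^2,\qquad P=\frac{2\pi}\omega .
$$

The letters $c,C$ denote positive absolute constants, and $\nu$ is assumed small.

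Let $\phi(t)=\frac2\omega|\sin\frac{\omega t}2|$. This is the length of the chord of an arc of length $|t|$ on a circle of perimeter $P$. Let $\mathcal F$ be the set of real functions $f$ such that $|f(t)-f(s)|\le\phi(t-s)$ for all $s,t$. Its elements are $P$-periodic and $1$-Lipschitz, and it is stable under translations and finite maxima. Define

$$
\mathcal Rf=f+\frac{\nu^2}{1+\nu^2}\,(k*f-f).
$$

*Step 1. A formula for the increments.* The tail of $k$ is

$$
\bar k(s)=\int_s^{+\infty}k=e^{-s}\Big(\cos\nu s+\frac{\sin\nu s}\nu\Big).
$$

It satisfies $\bar k(s+\ell)=-\epsilon\,\bar k(s)$ and $|\bar k(s)|\le(1+s)e^{-s}$. We also have $|k(s)|\le2se^{-s}$.

Fix $\tau\in\,]0,P/2]$, and put $\tau_1=\min(\tau,1)$. For a bounded Lipschitz function $f$, integration by parts gives

$$
\mathcal G(f):=(k*f-f)(\tau)-(k*f-f)(0)=\int_0^{+\infty}\bar k(s)\big(f'(-s)-f'(\tau-s)\big)\,ds .\tag{15}
$$

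The function $H(s)=\bar k(s)-\bar k(s+\tau)$ satisfies

$$
H(s+\ell)=-\epsilon H(s),\qquad\int_0^{+\infty}|H|\le4\tau_1,\qquad\int_0^{+\infty}H=\int_0^\tau\bar k\ge c\,\tau_1 .\tag{16}
$$

The second relation follows from $|H(s)|\le2\tau_1(1+s)e^{-s}$. For the third, note that $\bar k\ge1/4$ on $[0,1]$, that $\bar k\ge0$ on $[0,\ell/2]$, and that $\int_{\ell/2}^{+\infty}|\bar k|\to0$ as $\nu\to0$.

*Step 2. The operator $\mathcal R$ can stretch a chord of any length.* Consider the two elements of $\mathcal F$

$$
f_0(t)=\frac{\sin\omega(t-\tau/2)}\omega,\qquad f_1(t)=f_0(-\ell)+\phi(\ell)-\phi(t+2\ell).
$$

Set $f^\tau=\max(f_0,f_1)=f_0+b$, where $b=(f_1-f_0)_+$.

The difference $f_0-f_1$ vanishes at $-\ell$. On $]-2\ell,0]$, its derivative is $m+\mathcal O(\omega\ell)$, where $m=1+\cos(\omega\tau/2)\in[1,2]$. Hence

$$
b'=-m+\mathcal O(\omega\ell)\ \text{ on }\ ]-2\ell,-\ell[,\qquad b=0\ \text{ on }\ [-\ell,0],\qquad(f_0-f_1)(0)\ge\ell/2 .
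$$

On $[0,\tau]$, we have $f_0\ge f_0(0)$. We also have $f_1\le f_1(0)$ there, because $2\ell\le t+2\ell\le P-2\ell$. Since $f_0-f_1$ is $2$-Lipschitz, it follows that $b=0$ on $[-\ell,\tau+1]$.

Using (15), (16) and $|b'|\le2$, we obtain

$$
\begin{aligned}
\mathcal G(b)=\int_\ell^{+\infty}H(s)\,b'(-s)\,ds
&\ge-m\int_\ell^{+\infty}H-C\omega\ell\int_\ell^{+\infty}|H|-4\int_{2\ell}^{+\infty}|H|\\
&\ge(c-C\omega\ell-C\epsilon)\,\epsilon\,\tau_1 .
\end{aligned}
$$

On the other hand,

$$
|\mathcal G(f_0)|=2\sin\frac{\omega\tau}2\,\Big|\int_0^{+\infty}\bar k(s)\sin\omega s\,ds\Big|\le C\omega\tau_1=C\epsilon^2\tau_1 .
$$

Since $\omega\phi(\tau)\le2\tau_1$, we conclude that $\mathcal G(f^\tau)\ge c\,\epsilon^3\phi(\tau)$. Moreover $f^\tau(\tau)-f^\tau(0)=\phi(\tau)$, and $\epsilon=o(\nu^2)$. Therefore

$$
\mathcal Rf^\tau(\tau)-\mathcal Rf^\tau(0)\ge(1+2\epsilon^4)\,\phi(\tau).\tag{17}
$$

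*Step 3. Finitely many functions suffice.* The function $\xi=k*f^\tau$ satisfies $|\xi'|\le2$ and $|\xi-f^\tau|\le2$. Its differential equation then gives $|\xi''|\le8$. Since $f^\tau=f_0$ on $[-1,\tau+1]$, we have $|(\mathcal Rf^\tau)''|\le C$ on this interval. The difference quotients of $\mathcal Rf^\tau$ over its subintervals are thus $C$-Lipschitz functions of the endpoints. In addition, $\phi(\tau)/\tau$ is $1$-Lipschitz on $]0,P/2]$, with values in $[2/\pi,1]$.

Let $N=\lceil\epsilon^{-7}\rceil$, $h=P/(2N)\le\pi\epsilon^5$ and $n=2N^2$. Define $g:\mathbb R\to\mathbb R^n$ by

$$
g_{il}(t)=f^{lh}(t-ih),\qquad0\le i<2N,\quad1\le l\le N,
$$

and put $y=\mathcal Rg$.

Given $s\in[0,P[$ and $\tau\in\,]0,P/2]$, choose $i$ and $l$ such that $0\le s-ih<h$ and $0\le lh-\tau<h$. By (17) and the preceding Lipschitz bounds,

$$
\frac{y_{il}(s+\tau)-y_{il}(s)}\tau\ge(1+2\epsilon^4)\frac{\phi(\tau)}\tau-Ch\ge(1+\epsilon^4)\frac{\phi(\tau)}\tau .
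$$

By periodicity and symmetry, we obtain for all real $s,t$

$$
\|y(t)-y(s)\|_\infty\ge(1+\epsilon^4)\,\phi(t-s)\ge(1+\epsilon^4)\,\|g(t)-g(s)\|_\infty .\tag{18}
$$

*Step 4. The operator.* By (18), the rule $y(t)\mapsto g(t)$ defines a map that is $(1+\epsilon^4)^{-1}$-Lipschitz for the maximum norm. Extend each of its coordinates to $\mathbb R^n$ with the same Lipschitz constant, and call the resulting map $T$.

For the norm of $\ell^p_n$, the Lipschitz constant of $T$ is at most $n^{1/p}/(1+\epsilon^4)$. This is less than $1$, because $(\ln n)/p\le15\,\ell\,\epsilon^5$. Hence

$$
A=\frac{I-T}{\lambda\nu^2}
$$

is Lipschitz and $m$-accretive on $\ell^p_n$, and it has a zero.

Put $x=k*g$. From $y-g=\frac{\nu^2}{1+\nu^2}(x-g)$ we get

$$
\lambda Ay=\frac{x-g}{1+\nu^2}=x-y .
$$

Thus $J_\lambda x=y$ and $A_\lambda x=\vartheta(x-g)$. It follows that $\ddot x+2\dot x+A_\lambda x=0$. This solution is periodic. If it were constant, then $g$ and $y$ would be constant, contrary to (18).

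Finally, identify $\ell^p_n$ isometrically with the step functions on $n$ equal subintervals of $]0,1[$. Composing $T$ with the conditional expectation onto this subspace gives the example in $L^p(0,1)$. $\square$

**Theorem 6.2.** *Let $L^p=L^p(0,1)$ with $1<p<+\infty$.*

*(i) One has $1\le\kappa(L^p)\le\kappa_p<4$. Moreover, $\kappa(L^2)=1$ and $\kappa(L^p)\to1$ as $p\to2$.*

*(ii) For $p$ large enough,*

$$
\frac1{(\ln p)^2}\le4-\kappa(L^p)\le\frac{2000}{(\ln p)^2}.
$$

*(iii) The constant $4$ in Theorem 2.5 cannot be lowered, even for constant parameters and finite-dimensional uniformly convex spaces.*

*Proof.* (i) Theorem 5.2 gives $\kappa(L^p)\le\kappa_p$. By (13) and Lemma B.1, $\kappa_2=1$ and $\kappa_p\to1$ as $p\to2$.

For the lower bound we transfer the rotation example of [5]. A real multiple of the derivative, with periodic boundary conditions, is $m$-accretive on $L^p(0,1)$. It leaves invariant the plane spanned by the first sine and cosine. Identifying this plane with $\mathbb C$, we may arrange that it acts there as multiplication by $i\omega$, for any given real $\omega$.

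For constant parameters, the characteristic equation $s^2+\gamma s+\frac{i\omega}{1+i\lambda\omega}=0$ has a root

$$
s=-\frac{i\omega}\gamma+\frac{1-\lambda\gamma^2}{\gamma^3}\,\omega^2+\mathcal O(\omega^3).
$$

If $\lambda\gamma^2<1$ and $\omega\neq0$ is small, this root produces an unbounded solution. Hence $\kappa(L^p)\ge1$.

(ii) For $p\ge2$, we have $\rho_p\le2p$. At $\nu=1/\ln p$, the left side of (13) is thus at most $6400\,p^{1-\pi/2}$, which tends to $0$. So $\nu_p\ge1/\ln p$ for large $p$, and

$$
4-\kappa(L^p)\ge\frac{4\nu_p^2}{1+\nu_p^2}\ge\nu_p^2\ge\frac1{(\ln p)^2}.
$$

The constant parameters of Proposition 6.1 satisfy $(H_0)$ and $(H_\infty)$, and a nonconstant periodic trajectory has no weak limit. With $\nu=5\pi/\ln p$, this gives

$$
\kappa(L^p)\ge\frac4{(1+\nu^2)^2}\ge4-8\nu^2\ge4-\frac{2000}{(\ln p)^2}.
$$

(iii) Let $p\to+\infty$ in Proposition 6.1. $\square$

**Remark 6.3.** We have not determined the exact value of $\kappa(L^p)$ for $p\ne2$, nor its behavior as $p\to1$. We do not know whether some uniformly convex space has $\kappa(X)=4$. The ergodic behavior of $\text{(RIAS)}_{\gamma,\lambda}$ when $\lambda(t)\to0$, studied in [3] for Hilbert spaces, is not covered by our results.

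## APPENDIX A. RESOLVENTS AND UNIFORM CONVEXITY

**Lemma A.1.** *Let $A$ be $m$-accretive.*

*(i) Let $x_1,x_2\in X$, and put $\Delta J=J_\lambda x_1-J_\lambda x_2$ and $\Delta u=x_1-x_2-\Delta J$. Then $r\mapsto\|\Delta J+r\Delta u\|$ is nondecreasing on $\mathbb R_+$.*

*(ii) If $0<\mu\le\lambda$, then $\|J_\lambda x-J_\mu x\|\le(1-\mu/\lambda)\|x-J_\lambda x\|$. Consequently,*

$$
\tfrac12\|x-J_\mu x\|\le\|x-J_\lambda x\|\le\frac\lambda\mu\,\|x-J_\mu x\| .
$$

*Proof.* Since $A_\lambda x\in A(J_\lambda x)$, we have $J_\lambda x=J_{r\lambda}\big(J_\lambda x+r(x-J_\lambda x)\big)$ for every $r>0$. The map $J_{r\lambda}$ is nonexpansive, so the convex function in (i) attains its minimum over $\mathbb R_+$ at $0$. This proves (i). The choice $r=\mu/\lambda$ gives (ii). $\square$

**Lemma A.2.** *Let $X$ be uniformly convex, and suppose that $r\mapsto\|a+rb\|$ is nondecreasing on $[0,1]$. If $\|a+b\|\le R$ and $\|b\|\ge\varepsilon>0$, then*

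$$
\|a+b\|-\|a\|\ge\frac\varepsilon2\,\delta(\varepsilon/R).
$$

*Proof.* We have $\|a\|\le\|a+b/2\|\le(1-\delta(\varepsilon/R))\|a+b\|$. We also have $\varepsilon\le\|a\|+\|a+b\|\le2\|a+b\|$. Combining the two gives the claim. $\square$

## APPENDIX B. TWO SCALAR INEQUALITIES

For real numbers $a,b$, put $\alpha=|a|^{p/2}\operatorname{sgn}a$, $\beta=|b|^{p/2}\operatorname{sgn}b$, and

$$
B(a,b)=\frac{|a|^p-|b|^p}p-|b|^{p-1}\operatorname{sgn}(b)\,(a-b).
$$

Let $m_p$ and $M_p$ be the infimum and the supremum of $B(a,b)/(\alpha-\beta)^2$ over $a\ne b$. For numbers of the same sign, the estimates in the next proof are known refinements of Young's inequality; see [1, 19].

**Lemma B.1.** *One has $m_p>0$, and the ratio $\rho_p=M_p/m_p$ satisfies $\rho_p\le2\max\big(p,\frac p{p-1}\big)$. Moreover, $\rho_2=1$ and $\rho_p\to1$ as $p\to2$.*

*Proof.* Let $r=\min(1/p,\,1-1/p)$. After exchanging $\alpha$ and $\beta$ if necessary,

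$$
B=r\alpha^2+(1-r)\beta^2-\operatorname{sgn}(\alpha\beta)\,|\alpha|^{2r}|\beta|^{2-2r}.
$$

When the signs agree, we may assume $\alpha,\beta\ge0$. The weighted arithmetic-geometric mean inequality gives

$$
\alpha^{2r}\beta^{2-2r}\le2r\alpha\beta+(1-2r)\beta^2,\qquad(2-2r)\alpha\beta\le(1-2r)\alpha^2+\alpha^{2r}\beta^{2-2r}.
$$

These two inequalities say that $r\le B/(\alpha-\beta)^2\le1-r$.

When the signs differ, $B$ lies between $W=r\alpha^2+(1-r)\beta^2$ and $2W$. Also,

$$
r(1-r)(\alpha-\beta)^2\le W\le(1-r)(\alpha-\beta)^2 .
$$

Hence $m_p\ge r(1-r)$ and $\rho_p\le2/r$.

Finally, let $p\to2$. For equal signs, the quotient tends uniformly to $1$ by the bounds above. For opposite signs it does too, by homogeneity and uniform convergence on $|\alpha|+|\beta|=1$. $\square$

**Lemma B.2.** *Let $k$ be given by (12), with $0<\nu\le\sqrt3$. For every real $\omega$,*

$$
\int_0^{+\infty}k(\tau)(1-\cos\omega\tau)\,d\tau\ge\frac{3-\nu^2}4\cdot\frac{\omega^2}{\omega^2+4},
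$$

$$
\int_0^{+\infty}k_-(\tau)(1-\cos\omega\tau)\,d\tau\le800\,e^{-\pi/(2\nu)}\,\frac{\omega^2}{\omega^2+4}.
$$

*Proof.* The first integral equals

$$
1-\operatorname{Re}\frac\vartheta{\vartheta-\omega^2+2i\omega}=\frac{\omega^2(\omega^2+4-\vartheta)}{(\vartheta-\omega^2)^2+4\omega^2}.
$$

Since $1<\vartheta\le4$, the denominator is at most $(\omega^2+4)^2$, and $\omega^2+4-\vartheta\ge(1-\vartheta/4)(\omega^2+4)$. This gives the first estimate.

For the second, $k_-$ vanishes on $[0,\pi/\nu]$ and is at most $4\tau e^{-\tau}$. Thus $k_-(\tau)\le4e^{-\pi/(2\nu)}\tau e^{-\tau/2}$. It remains to use

$$
(\omega^2+4)(1-\cos\omega\tau)\le2\omega^2(1+\tau^2)\qquad\text{and}\qquad\int_0^{+\infty}(\tau+\tau^3)e^{-\tau/2}\,d\tau=100 .\qquad\square
$$
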